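# A NECESSARY AND SUFFICIENT CONDITION FOR THE CONVERGENCE OF UNDISCOUNTED VALUE ITERATION WITH CONSERVED GAIN, BEYOND THE FINITE MODEL

Claude

*Autonomous unpublished manuscript*

We study undiscounted dynamic programming in discrete or continuous time. The state space is compact, or locally compact with a Lyapunov weight, and the gain is constant or conserved by every action. We prove that the optimal total reward minus the horizon times the gain converges in norm, for every continuous terminal reward of admissible growth, if and only if its orbits are relatively compact and certain convex inequalities, one system for each nonzero frequency, have only trivial solutions. For relatively compact orbits, these inequalities determine all persistent oscillations, and in discrete time their size is given by the least regret at which the state can be brought into equilibrium. For well-posed, possibly degenerate Hamilton–Jacobi–Bellman equations on the torus with relatively compact orbits, all normalized solutions converge if and only if none is nonconstant and periodic in time. In the coercive first-order case, strict convexity at one point of each recurrent class is enough.

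**1. Introduction.** In a Markov decision problem with state space $\Omega$ and action space $K$, the optimal expected reward over $n$ epochs with terminal reward $u$ is $Q^nu$, where

$$Qu(x)=\max_{a\in K}\{q(x,a)+Pu(x,a)\},\qquad x\in\Omega. \tag{1.1}$$

Here $q$ is the one-step reward and $Pu(x,a)$ is the expectation of $u$ at the next state. With $g$ denoting the maximal gain, Howard [16] conjectured the existence of

$$\lim_{n\to\infty}\,(Q^nu-ng). \tag{1.2}$$

Schweitzer and Federgruen [22] settled the question for finitely many states and actions. The limit exists for all $u$ exactly when some randomized maximal gain policy is aperiodic and has the largest possible recurrent set $R^*$. In general $R^*$ splits into classes, whose periods determine the asymptotic period of $Q^nu-ng$.

For general controlled models we know only of sufficient conditions. Hordijk, Schweitzer and Tijms [15] treat denumerable state spaces. For finitely many states and compact action sets, Akian and Gaubert [1] bound the period by the cyclicity of a critical graph.

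The same question has a large literature for the Hamilton–Jacobi–Bellman equation

$$\partial_tu=F(x,Du,D^2u). \tag{1.3}$$

First-order equations were treated by Namah and Roquejoffre [19], Fathi [11], Barles and Souganidis [3], Davini and Siconolfi [9], and Barles, Ishii and Mitake [2]. Degenerate second-order equations were treated by Cagnetti, Gomes, Mitake and Tran [5] and Ley and Nguyen [18]. These results use rest points, ellipticity, or some form of strict convexity. Convexity alone does not suffice [3].

The two lines of work explain convergence differently. In Fathi's theorem the only optimal motion may be periodic, and yet the limit exists. In fact, once there are infinitely many actions, no condition on the maximal gain policies alone can be both necessary and sufficient (example 1 below).

We give a condition that is both, assuming that the gain is constant or conserved by every action. In the model (1.1), with the continuity and growth assumptions of §5, it reads as follows. *The limit (1.2) exists in norm for all $u$ if and only if the sequences $\{Q^nu-ng\}$ are relatively compact and, for every complex $\lambda\ne1$ of modulus one, each solution $(h,\phi)$ of*

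$$|P\phi(x,a)-\lambda\phi(x)|\le g(x)+h(x)-q(x,a)-Ph(x,a),\qquad x\in\Omega,\ a\in K, \tag{1.4}$$

*has $\phi=0$ on $R^*$.* Here $h$ is real, $\phi$ is complex, and $R^*$ is the closure of the union of the supports of the maximal gain equilibrium distributions. Thus an oscillation persists exactly when every action that disturbs its phase costs at least in proportion to the disturbance.

We prove this for convex monotone semigroups, which covers (1.3) as well. For relatively compact orbits we also obtain:

(a) a decomposition of $R^*$ into classes, on each of which the asymptotic motion is a rotation of a compact abelian group whose characters are given by (1.4) or its continuous-time form;

(b) in discrete time, an identity between the size of the persistent oscillation and the least regret needed to reach equilibrium, which replaces the aperiodic policy of [22];

(c) on compact spaces, a bound on the number of independent frequencies of a class by the dimension (under Lipschitz estimates), and a topological obstruction to oscillation (for diffusions).

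The use of a compact limit group goes back to de Leeuw and Glicksberg [10] and Dafermos and Slemrod [8]. The theory for an uncontrolled Markov operator is due to Jamison [17] and Rosenblatt [20]. Turning inequalities into equalities by integrating against a maximal gain distribution is the method of [22]. The role of $R^*$ as a uniqueness set appears in [1] and in weak KAM theory; see [4] and [14] for the corresponding measures. Charfi [6] constructs recurrent nonperiodic solutions for time-periodic Tonelli Hamiltonians. The main new step here is theorem 3.3, which extracts a single harmonic from a nonlinear oscillation by averaging concave functions of solutions against a positive kernel.

We do not obtain rates of convergence. Nor do we treat two-player games, or infinite models in which actions can lower the gain. Relative compactness is necessary for convergence, but must be verified separately in each model.

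§2 contains the assumptions and some lemmas. The classes and their frequencies are determined in §3, and the main theorem is proved in §4. §5 treats decision problems and §6 treats (1.3).

**2. Notation and preliminaries.** Let $\Omega$ be a locally compact separable metric space, and let $w\ge1$ be continuous with compact level sets $\{w\le c\}$. If $\Omega$ is compact, take $w\equiv1$. Let $C$ be the separable Banach space of continuous real functions $u$ such that $u/w$ vanishes at infinity, with $\|u\|=\sup|u|/w$.

A *law* is a probability measure $\mu$ with $\mu(w)<\infty$. Since $1\in C$, the laws with $\mu(w)\le c$ form a weak\* compact subset of the dual of $C$.

Time runs through $\{0,1,2,\dots\}$ or $[0,\infty)$. We are given maps $Q_t:C\to C$, with $Q_0$ the identity and $Q_{s+t}=Q_sQ_t$, and a function $g\in C$. We assume throughout:

(A1) $Q_t$ preserves order, and $Q_t(u+c)=Q_tu+c$ for constants $c$.

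(A2) $u\mapsto Q_tu(x)$ is convex for each $x$.

(A3) $t\mapsto Q_tu$ is continuous, and $\|Q_tu-Q_tu'\|\le L\|u-u'\|$ with $L$ independent of $t$.

(A4) (Conserved gain.) $Q_t(u+sg)=Q_tu+sg$ for all real $s$.

By (A1), the bound in (A3) is automatic if $\Omega$ is compact, and (A4) is automatic if $g$ is constant. The maps

$$S_tu=Q_tu-tg$$

form a semigroup satisfying (A1)–(A3). Let $V$ be the set of their common fixed points, i.e. the solutions of the optimality equation. If $S_tu$ converges for every $u$, then clearly

(E) for each $u\in C$, the orbit $\{S_tu\mid t\ge0\}$ is relatively compact.

*We assume* (E) *in the remainder of §2 and in §3.* Let $G$ be the set of maps $\gamma$ for which there is a sequence $t_k\to\infty$ with $S_{t_k}u\to\gamma u$ for all $u$. These maps inherit (A1), (A2) and the bound in (A3).

LEMMA 2.1 (cf. [8], [10]). (a) *Under composition and pointwise convergence, $G$ is a compact metrizable abelian group.*

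(b) *Let $\Pi$ be its identity and $\gamma_t=S_t\Pi$. Then $\{\gamma_t\mid t\ge t_0\}$ is dense in $G$ for each $t_0$, and $\|S_tu-\gamma_tu\|\to0$ for each $u$.*

(c) *For each real $\omega$ there are $t_k\to\infty$ with $S_{t_k}\to\Pi$ and $e^{i\omega t_k}\to1$.*

(d) *If $S_th\le h$ for all $t$, then $S_th$ decreases to a member of $V$. Moreover, $V\neq\emptyset$.*

PROOF. (a) On the $L$-Lipschitz maps, pointwise convergence is metrizable and passes to compositions. By (E) and a diagonal argument, $\{S_t\}$ is relatively compact. Hence $G$ is a nonempty compact commutative semigroup.

Given $\gamma=\lim S_{s_k}$ and $\gamma'=\lim S_{t_k}$, pass to subsequences such that $t_k-s_k\to\infty$ and $S_{t_k-s_k}\to\eta$. Then $\eta\gamma=\gamma'$. Thus $G$ is a group, and inversion is continuous by compactness.

(b) If $t_k\to\infty$ and $S_{t_k}\to\gamma$, then $\gamma_{t_k}\to\gamma\Pi=\gamma$. Both assertions follow.

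(c) Choose $s_k$ such that $S_{s_k}$ and $e^{i\omega s_k}$ converge and $t_k=s_{k+1}-s_k\to\infty$. With $\gamma=\lim S_{s_k}$, each limit point $\eta$ of $S_{t_k}$ satisfies $\eta\gamma=\gamma$, so $\eta=\Pi$.

(d) The orbit of $h$ is nonincreasing and relatively compact. It therefore converges, and its limit is fixed. Let $d\gamma$ denote Haar probability measure and take $h=\int\gamma u\,d\gamma$. Jensen's inequality gives $S_th\le\int\gamma_t\gamma u\,d\gamma=h$. ∎

Fix $v\in V$ and put $A=\Pi(C)$. The group $G$ acts on $A$, with $\Pi$ acting as the identity, and $S_t=\gamma_t$ on $A$.

A character $\chi$ of $G$ is determined by its *frequency* $\omega$, defined by $\chi(\gamma_t)=e^{i\omega t}$. We write $\chi=\chi_\omega$, and let $\Lambda$ be the countable group of these frequencies. In discrete time, frequencies are taken modulo $2\pi$.

REMARK 1. Condition (E) is equivalent to $V\ne\emptyset$ together with equicontinuity of every orbit. Indeed, write $u-v$ as the sum of a function of norm at most $\epsilon$ and a function bounded by $c_\epsilon$. Then $|S_tu-v|\le L\epsilon w+c_\epsilon$, and the Arzelà–Ascoli theorem applies. On a finite or denumerable discrete state space, (E) just says that $V\ne\emptyset$.

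A law $\mu$ is called *maximal gain* if

$$\mu(S_tu)\ge\mu(u)\quad\text{for all }u\in C\text{ and }t\ge0. \tag{2.1}$$

Lemma 5.1 will justify the name. Inequality (2.1) also holds with any $\gamma\in G$ in place of $S_t$.

LEMMA 2.2. *Let $u,u'\in A$, $x\in\Omega$ and $\xi=\max_{\gamma\in G}(\gamma u-\gamma u')$. There is a maximal gain law $\mu$ with $\mu(w)\le Lw(x)$ and $\mu(\xi)\ge u(x)-u'(x)$.*

PROOF. As the maximum of a compact family, $\xi$ belongs to $C$. Fix a time $\tau>0$ and put $u_k=\gamma_\tau^{-k}u$, so that $S_\tau u_{k+1}=u_k$.

Start with $\nu_0=\delta_x$. Given $\nu_k$, let $\nu_{k+1}$ be a subgradient at $u_{k+1}$ of the continuous convex functional $f\mapsto\nu_k(S_\tau f)$. By (A1) it is a law, and

$$\nu_k(S_\tau f-u_k)\ge\nu_{k+1}(f-u_{k+1}),\qquad f\in C. \tag{2.2}$$

Iteration gives $S_{k\tau}f(x)-u(x)\ge\nu_k(f-u_k)$. By (A3) this implies $\nu_k(w)\le Lw(x)$. With $f=\gamma_\tau^{-k}u'$ it implies $\nu_k(\xi)\ge u(x)-u'(x)$.

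Now rewrite (2.2) as

$$\nu_k(S_\tau f-f)\ge\nu_{k+1}(f-u_{k+1})-\nu_k(f-u_k).$$

The right side has bounded partial sums. Hence any limit point $\mu_\tau$ of the Cesàro means of the $\nu_k$ satisfies (2.1) for $t=\tau$, and then for all multiples of $\tau$.

In discrete time take $\tau=1$. In continuous time take a limit point along $\tau=2^{-j}$. It satisfies (2.1) for dyadic $t$, and hence for all $t$. ∎

In particular, maximal gain laws exist. Let $R^*$ be the closure of the union of their supports. A suitable countable convex combination is a maximal gain law $\mu^*$ with support $R^*$. From (2.1) and lemma 2.1 (d) we get:

$$\text{if }S_th\le h\text{ for all }t,\text{ then }S_th=h\text{ on }R^*,\text{ and }h\text{ agrees on }R^*\text{ with a member of }V. \tag{2.3}$$

Call $\psi:\mathbb R^k\to\mathbb R$ *admissible* if it is smooth and concave, with $\partial_j\psi\ge0$ and $\sum_j\partial_j\psi\le1$. For $\mathbf u=(u_1,\dots,u_k)\in C^k$ put

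$$\psi[\mathbf u]=v+\psi(u_1-v,\dots,u_k-v)\in C.$$

Maps act on $\mathbf u$ componentwise. A *test function* is a smooth function on $\mathbb R^k$ with compact support.

LEMMA 2.3. (a) *If $\psi$ is admissible and $T$ is some $S_t$ or some $\gamma\in G$, then $T\psi[\mathbf u]\le\psi[T\mathbf u]$.*

(b) *Each test function is a positive multiple of a difference of admissible functions.*

PROOF. (a) Each tangent plane of $\psi$ gives a bound

$$\psi[\mathbf u]\le c+\sum_jp_ju_j+\Big(1-\sum_jp_j\Big)v$$

with nonnegative weights. Apply $T$, use (A1), (A2) and $Tv=v$, and take the infimum over the tangent planes.

(b) The function $\psi_0(y)=-\log(1+\sum_je^{-y_j})$ has negative definite Hessian and satisfies the gradient inequalities strictly. For a test function $f$, the function $\psi_0+\epsilon f$ is therefore admissible for small $\epsilon>0$. ∎

**3. The periodicity structure of the maximal gain laws.** The analysis rests on the following invariance property.

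LEMMA 3.1. *Let $\mu$ be a maximal gain law and $\mathbf u\in A^k$. The distribution of $\gamma\mathbf u-v$ under $\mu$ does not depend on $\gamma\in G$.*

PROOF. For admissible $\psi$, (2.1) and lemma 2.3 (a) give

$$\mu(\psi[\mathbf u])\le\mu(\gamma\psi[\mathbf u])\le\mu(\psi[\gamma\mathbf u]).$$

Replacing $(\mathbf u,\gamma)$ by $(\gamma\mathbf u,\gamma^{-1})$ shows that the outer terms are equal. By lemma 2.3 (b), the two distributions agree on all test functions. ∎

Call $x,y\in R^*$ equivalent if, for some $\gamma\in G$,

$$(u-v)(y)=(\gamma u-v)(x)\quad\text{for all }u\in A.$$

Let $R^{*\alpha}$ be the equivalence classes; there may be infinitely many. Choose $x_\alpha\in R^{*\alpha}$ and define

$$H^\alpha=\{\gamma\in G\mid\gamma u(x_\alpha)=u(x_\alpha)\text{ for all }u\in A\},\qquad G^\alpha=G/H^\alpha,$$

$$\Lambda^\alpha=\{\omega\in\Lambda\mid\chi_\omega=1\text{ on }H^\alpha\}.$$

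Here $H^\alpha$ is a closed subgroup, and $\Lambda^\alpha$ is the dual group of $G^\alpha$.

With $\alpha$ understood, put $\tilde u(\gamma)=(\gamma u-v)(x_\alpha)$ for $u\in C$. These are continuous functions on $G^\alpha$, and those with $u\in A$ separate its points. By the Stone–Weierstrass theorem,

$$\text{the functions }f(\tilde u_1,\dots,\tilde u_k),\text{ with }f\text{ a test function and }u_j\in A,\text{ are dense in }C(G^\alpha). \tag{3.1}$$

Each $x\in R^{*\alpha}$ has a unique *phase* $\theta(x)\in G^\alpha$ such that

$$(\gamma u-v)(x)=\tilde u(\gamma\theta(x)),\qquad u\in C,\ \gamma\in G. \tag{3.2}$$

Passing to limits in (3.2), and using compactness of $G^\alpha$, shows that $R^{*\alpha}$ is closed and $\theta$ is continuous. The level sets of $\theta$ correspond to the cyclically moving subsets of [22].

THEOREM 3.2 (CLASS STRUCTURE). (a) *Members of $A$ that agree on $R^*$ are equal.*

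(b) *States $x,y\in R^*$ lie in the same class if and only if $v'(x)-v'(y)$ is the same for all $v'\in V$.*

(c) *Each class carries a maximal gain law. Under any such law, $\theta$ has the Haar distribution. If the class is compact, $\theta$ maps it onto $G^\alpha$.*

(d) *The groups $\Lambda^\alpha$ generate $\Lambda$.*

PROOF. (a) Suppose $u=u'$ on $R^*$. By lemma 3.1, $\gamma u=\gamma u'$ on $R^*$ for every $\gamma$. The function $\xi$ of lemma 2.2 then vanishes on $R^*$, so that lemma gives $u\le u'$. Interchange $u$ and $u'$.

(b) Necessity holds because $G$ fixes every member of $V$.

Suppose $x$ and $y$ are inequivalent. For each $(\gamma,\gamma')$, some $u\in A$ has $(\gamma u-v)(x)\ne(\gamma'u-v)(y)$. By compactness of $G\times G$, there is a $\mathbf u\in A^k$ for which the compact sets

$$\{(\gamma\mathbf u-v)(x)\mid\gamma\in G\}\quad\text{and}\quad\{(\gamma\mathbf u-v)(y)\mid\gamma\in G\}$$

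are disjoint. Take a test function equal to 1 on the first and 0 on the second. By lemma 2.3 (b) there is an admissible $\psi$ such that $h=\int\psi[\gamma\mathbf u]\,d\gamma$ satisfies $(h-v)(x)\ne(h-v)(y)$. Jensen's inequality and lemma 2.3 (a) give $S_th\le h$. Now apply (2.3).

(c) Let $v_1,v_2,\dots$ be dense in $V$, and put $\mathbf v=(v_1,\dots,v_k)$. Choose a test function $f$ whose only maximum point is $(\mathbf v-v)(x_\alpha)$. By lemma 2.3 and (2.3), a positive multiple of $f(\mathbf v-v)$ agrees on $R^*$ with $v'-v''$ for some $v',v''\in V$.

Lemma 2.2, applied to $v',v''$ and $x_\alpha$, gives a maximal gain law $\mu_k$ with $\mu_k(w)\le Lw(x_\alpha)$ and $\mu_k(f(\mathbf v-v))\ge\max f$. Thus $v_j-v=(v_j-v)(x_\alpha)$ holds $\mu_k$-almost surely for $j\le k$. A limit point of the $\mu_k$ is maximal gain, and by (b) it is carried by $R^{*\alpha}$.

For any such law, lemma 3.1, (3.1) and (3.2) show that the distribution of $\theta$ is translation invariant. Hence $\theta$ has dense range, which gives the last assertion.

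(d) If $\gamma$ belongs to every $H^\alpha$, then (3.2) gives $\gamma u=\Pi u$ on $R^*$ for all $u$. By (a), $\gamma=\Pi$. The assertion follows by Pontryagin duality. ∎

So far $\Lambda^\alpha$ has been defined through the long-run behavior of $S_t$. We now describe it by inequalities that involve no limit.

For $h\in C$, $\phi\in C+iC$ and $|z|=1$, write $h^z=h+\operatorname{Re}(z\phi)$. Call $(h,\phi)$ a *clock of frequency $\omega$* if

$$S_th^z\le h^{z\exp(i\omega t)}\quad\text{for all }|z|=1\text{ and }t\ge0. \tag{3.3}$$

The clocks of a given frequency form a closed convex set. Averaging over $z=\pm1$ shows that $S_th\le h$.

THEOREM 3.3 (FREQUENCIES). *Let $\omega\ne0$.*

(a) *For every clock of frequency $\omega$, equality holds in (3.3) on $R^*$.*

(b) *If such a clock has $\phi\not\equiv0$ on $R^{*\alpha}$, then $\omega\in\Lambda^\alpha$, and on $R^{*\alpha}$ the function $\phi$ is a constant multiple of $\chi_\omega\circ\theta$.*

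(c) *Conversely, each nonzero $\omega\in\Lambda^\alpha$ is the frequency of a clock with $\phi\not\equiv0$ on $R^{*\alpha}$.*

PROOF. (a) By (2.1) and (3.3),

$$\mu^*(h^z)\le\mu^*(S_th^z)\le\mu^*(h^{z\exp(i\omega t)}).$$

The outer terms are continuous in $z$ and have the same mean over the unit circle. So equality holds throughout, and (a) follows.

(b) Apply (a) at the times $t+t_k$, with $t_k$ from lemma 2.1 (c). This gives $\gamma_th^z=h^{z\exp(i\omega t)}$ on $R^*$. Combine the cases $z=1$ and $z=-i$ and use (3.2). We obtain a continuous complex function $f$ on $G^\alpha$ with

$$f(\gamma_t\theta(x))=(1+i)(h-v)(x)+e^{i\omega t}\phi(x),\qquad x\in R^{*\alpha},\ t\ge0. \tag{3.4}$$

Taking $x$ with $\phi(x)\ne0$, we see that $\gamma_t\mapsto e^{i\omega t}$ extends continuously to $G^\alpha$. By density the extension is a character, so $\omega\in\Lambda^\alpha$.

Now extend (3.4) to all $\gamma$ and integrate against $\overline{\chi_\omega}$. The result is

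$$\phi(x)=\chi_\omega(\theta(x))\int\overline{\chi_\omega}f\,d\gamma.$$

(c) Put $\chi=\chi_\omega$. By (3.1) and lemma 2.3 (b), there are an admissible $\psi$ and a $\mathbf u\in A^k$ such that $\int\overline{\chi(\gamma)}\,\psi[\gamma\mathbf u](x_\alpha)\,d\gamma\ne0$. Define

$$h=\int\psi[\gamma\mathbf u]\,d\gamma,\qquad\phi=\int\overline{\chi(\gamma)}\,\psi[\gamma\mathbf u]\,d\gamma.$$

Then $\phi(x_\alpha)\ne0$, and

$$h^z=\int\big(1+\operatorname{Re}(z\overline{\chi(\gamma)})\big)\,\psi[\gamma\mathbf u]\,d\gamma.$$

Since $\chi$ is nontrivial, the first factor is a probability density. Jensen's inequality and lemma 2.3 (a) yield

$$S_th^z\le\int\big(1+\operatorname{Re}(z\overline{\chi(\gamma)})\big)\,\psi[\gamma_t\gamma\mathbf u]\,d\gamma=h^{z\exp(i\omega t)},$$

where the equality comes from the substitution $\gamma'=\gamma_t\gamma$. ∎

**4. The asymptotic behavior of $Q_tu-tg$.** Call a clock *nontrivial* if $\omega\ne0$ and $\phi\not\equiv0$ on $R^*$. The following is our main theorem.

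THEOREM 4.1. *Assume* (A1)–(A4).

(a) *The limit of $Q_tu-tg$ exists in $C$ for every $u\in C$ if and only if* (E) *holds and there is no nontrivial clock.*

*In the remaining parts assume* (E).

(b) *Fix times $J>0$ and $r\ge0$. The sequence $S_{nJ+r}u$ converges for every $u$ if and only if $e^{i\omega J}=1$ for the frequency $\omega$ of every nontrivial clock.*

(c) *For $u\in C$ and $x\in R^{*\alpha}$,*

$$Q_tu(x)=tg(x)+v(x)+\tilde u(\gamma_t\theta(x))+o(1). \tag{4.1}$$

*For a fixed $u$, convergence of $S_tu$ at one state of each class implies convergence in $C$.*

(d) *In continuous time, $S_tu$ converges for every $u$ if and only if every periodic orbit of $S_t$ is constant.*

PROOF. (a) We have noted that (E) is necessary. Under (E), all orbits converge exactly when $G=\{\Pi\}$, i.e. when $\Lambda=\{0\}$. By theorems 3.2 (d) and 3.3, the frequencies of the nontrivial clocks generate $\Lambda$.

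(b) By lemma 2.1 (b), convergence for all $u$ means that $\gamma_r\gamma_J^n$ converges in $G$. This holds exactly when $\gamma_J=\Pi$, i.e. when $e^{i\omega J}=1$ for all $\omega\in\Lambda$.

(c) Lemma 2.1 (b) and (3.2) give (4.1). Since the tails of $\{\gamma_t\}$ are dense, convergence at one state of $R^{*\alpha}$ forces $\tilde u$ to be constant on $G^\alpha$. If this holds for every $\alpha$, then $\gamma u=\Pi u$ on $R^*$ for all $\gamma$. By theorem 3.2 (a) the equality holds everywhere, so $S_tu\to\Pi u$.

(d) A nonconstant periodic orbit does not converge. Conversely, if some orbit does not converge, take a nontrivial clock and put $J=2\pi/|\omega|$. By (3.3) and (E), $S_{nJ}h^1$ decreases to some $u\in C$ with $S_Ju=u$. By theorem 3.3 (a), $S_tu=h+\operatorname{Re}(e^{i\omega t}\phi)$ on $R^*$. This orbit is not constant. ∎

In the finite model, the period of a class cannot exceed its number of states. The next theorem gives two counterparts of this restriction.

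THEOREM 4.2. *Let $\Omega$ be compact and assume* (E).

(a) *Suppose $\Omega$ has finite $N$-dimensional Hausdorff measure. Suppose also that, for each $u$ in a dense subset of $C$, the functions $S_tu$ have a Lipschitz constant independent of $t$. Then each $\Lambda^\alpha$ has rank at most $N$, and it is finitely generated if its rank is $N$.*

(b) *Suppose time is continuous, and that for every $r>0$ there is a function $\epsilon_r(s)=o(s)$, as $s\to0$, such that*

$$|S_su(x)-S_su'(x)|\le\epsilon_r(s)\|u-u'\|\quad\text{whenever }u=u'\text{ on the ball }B(x,r). \tag{4.2}$$

*Then $\chi_\omega\circ\theta$ has no continuous logarithm for any nonzero $\omega\in\Lambda^\alpha$. In particular, all orbits converge if every continuous map from a class to the circle is homotopic to a constant.*

PROOF. (a) Take $u$ in the dense subset and a nontrivial character $\chi$ of $G^\alpha$. By (3.2),

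$$\int\overline{\chi(\gamma)}\,\gamma u(x)\,d\gamma=\chi(\theta(x))\int\overline\chi\,\tilde u\,d\gamma,\qquad x\in R^{*\alpha}.$$

The left side is Lipschitz in $x$. Thus $\chi\circ\theta$ is Lipschitz whenever $\chi$ occurs in the Fourier series of one of these $\tilde u$. These functions separate points of $G^\alpha$, so such characters generate the dual group. Taking products and conjugates, $\chi_\omega\circ\theta$ is Lipschitz for every $\omega\in\Lambda^\alpha$.

Any $k$ independent characters map $G^\alpha$ onto the $k$-torus. Composing with $\theta$, and using theorem 3.2 (c), gives a Lipschitz map of $R^{*\alpha}$ onto that torus. Hence $k\le N$.

If $k=N$, almost every fiber of this map is finite [12, 2.10.11]. Since $\theta$ is onto, the common kernel of the $k$ characters is finite. They therefore generate a subgroup of finite index in $\Lambda^\alpha$.

(b) Suppose there is a continuous logarithm, and take a clock from theorem 3.3 (c). On a compact neighborhood of $R^{*\alpha}$ we can then write $\phi=|\phi|e^{i\vartheta}$ with $\vartheta$ continuous. Choose $r$ so that each ball $B(x,r)$ with $x\in R^{*\alpha}$ lies well inside this neighborhood and $\vartheta$ varies on it by less than 1. Let $\eta$ be a continuous cutoff, supported in the neighborhood and equal to 1 on these balls.

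Put $\beta(y)=\cos y$ on $[\pi/2,3\pi/2]$ and $\beta(y)=0$ elsewhere, and define

$$Z_t=h+\eta\,|\phi|\,\beta(\omega t+\vartheta),\qquad t\in\mathbb R.$$

Let $x\in R^{*\alpha}$ and $|\omega|s<1$. On $B(x,r)\times[t,t+s]$, the argument of $\beta$ meets at most one of the intervals where the cosine is negative. On that set, $Z$ therefore coincides with one of

$$Y_t=h,\qquad Y_t=\min\{h,\ h^{\exp(i\omega t)}\}.$$

Both satisfy $S_sY_t\le Y_{t+s}$. By (4.2), $S_sZ_t\le Z_{t+s}+o(s)$ on $R^{*\alpha}$, uniformly in $x$ and $t$.

Let $\mu$ be a maximal gain law carried by $R^{*\alpha}$. Then $\mu(Z_t)\le\mu(Z_{t+s})+o(s)$ uniformly in $t$, so $\mu(Z_t)$ is nondecreasing. But it equals $\mu(h)$ for large $|t|$ and is smaller for some $t$, a contradiction. The last assertion follows from theorem 3.2 (d). ∎

**5. Markov decision problems.** Return to (1.1), with $K$ a compact metric space. We assume that:

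(1) $q$ is continuous and $\max_a|q(\cdot,a)|\in C$;

(2) $Pu$ is continuous on $\Omega\times K$ for each $u\in C$, and $Pw\le\beta w+c$ for constants $0\le\beta<1$ and $c$;

(3) $g\in C$ and $Pg(x,a)=g(x)$ for all $(x,a)$.

Then $Q_n=Q^n$ satisfies (A1)–(A4). For compact $\Omega$ and constant $g$, these assumptions just require $q$ to be continuous and the transition law to be weakly continuous.

Call a probability measure $m$ on $\Omega\times K$ *stationary* if $m(w)<\infty$ and $m(Pu-u)=0$ for all $u\in C$. These are the equilibrium state-action distributions of stationary randomized policies. Under (E), define the *regret* of an action and the *loss* of $m$ by

$$b=g+v-q-Pv\ge0,\qquad\ell(m)=m(g-q)=m(b).$$

LEMMA 5.1. *Under* (E), *a law is maximal gain if and only if it is the state marginal of a stationary $m$ with $\ell(m)=0$.*

PROOF. Given such an $m$ with marginal $\mu$, we have $\mu(S_1u)\ge m(q-g+Pu)=\mu(u)$.

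Conversely, the measures $m$ with marginal $\mu$ form a compact convex set, and

$$\mu(S_1u-u)=\max_m\,m(q-g+Pu-u).$$

If $\mu$ is maximal gain, the minimax theorem [23] gives one $m$ for which the last integral is nonnegative for all $u$. Scaling $u$ shows that $m$ is stationary, and $u=0$ gives $\ell(m)\le0$. ∎

Fix $x\in R^{*\alpha}$ and a maximal gain law $\mu$ carried by $R^{*\alpha}$. Consider all randomized history-dependent policies started at $x$, with states $X_j$ and actions $a_j$. For a nonempty finite set $\mathcal F\subset C$ let

$$c_n(\mathcal F)=\inf\Big\{E\sum_{j<n}b(X_j,a_j)\ \Big|\ |Ef(X_n)-\mu(f)|\le1\text{ for all }f\in\mathcal F\Big\},$$

with $\inf\emptyset=\infty$. The *price of equilibrium* is

$$\kappa(x,\mu)=\sup_{\mathcal F}\inf_nc_n(\mathcal F).$$

It is the least total regret at which the distribution of the state, at a deterministic epoch, can be brought arbitrarily close to $\mu$.

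THEOREM 5.2. *Assume* (E). *The Cesàro limit $\bar u(x)$ of $S_nu(x)$ exists for every $u$, and*

$$\sup_{u\in C}\Big\{\bar u(x)-\liminf_{n\to\infty}S_nu(x)\Big\}=\kappa(x,\mu)=\sup_{\mathcal F}\limsup_{n\to\infty}c_n(\mathcal F). \tag{5.1}$$

*In particular, $\Lambda^\alpha=\{0\}$ if and only if $\kappa(x,\mu)=0$.*

PROOF. Denote the left side by $\Delta$. The sequence $\gamma_n$ is equidistributed in $G$. So (4.1) and theorem 3.2 (c) give

$$\bar u(x)=v(x)+\mu(\gamma u-v)\ \text{ for every }\gamma,\qquad\liminf_nS_nu(x)=\min_\gamma\gamma u(x). \tag{5.2}$$

Dynamic programming gives

$$S_n(v+f)(x)-v(x)=\sup E\Big[f(X_n)-\sum_{j<n}b(X_j,a_j)\Big], \tag{5.3}$$

the supremum being over policies.

Fix $u$ and $\epsilon>0$. The set $\{\gamma u-v\mid\gamma\in G\}$ is compact, and $Ew(X_n)$ is bounded over all policies and all $n$. A rescaled finite net of that set therefore gives an $\mathcal F$ whose constraints imply

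$$|E(\gamma u-v)(X_n)-\mu(\gamma u-v)|\le\epsilon\quad\text{for all }\gamma.$$

By (5.2) and (5.3), $\gamma_n\gamma u(x)\ge\bar u(x)-\epsilon-c_n(\mathcal F)$. Since $\gamma$, $n$, $\epsilon$ and $u$ are arbitrary, $\Delta\le\kappa(x,\mu)$.

It remains to prove $\limsup_nc_n(\mathcal F)\le\Delta$ when $\Delta<\infty$. Put $M=\Delta+1$, and let $\mathcal D$ be the convex hull of $\{\pm Mf\mid f\in\mathcal F\}$. Policies can be mixed, so the minimax theorem and (5.3) give

$$\inf\Big\{E\sum_{j<n}b(X_j,a_j)+M\max_{f\in\mathcal F}|Ef(X_n)-\mu(f)|\Big\}=\max_{f\in\mathcal D}\{\mu(f)+v(x)-S_n(v+f)(x)\}.$$

For $u=v+f$, (2.1) and (5.2) give $\mu(f)+v(x)\le\bar u(x)$. Hence, for each $f$, the last expression in braces has upper limit at most $\Delta$. This is uniform on the compact set $\mathcal D$, by (A3).

For $0<\epsilon<1$ and all large $n$, some policy thus makes the first expression in braces at most $\Delta+\epsilon<M$. Since $b\ge0$, it meets the constraints defining $c_n(\mathcal F)$, and its regret is at most $\Delta+\epsilon$. This proves (5.1).

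Finally, $\Delta=0$ means that every $\tilde u$ has its minimum equal to its mean, i.e. is constant. This holds exactly when $G^\alpha$ is trivial. ∎

The problem has *finite diameter* if there is a $D$ such that, for each $y$, some policy reaches $y$ from every state in expected time at most $D$.

THEOREM 5.3. *Under* (E), *the following are equivalent.*

(I) *$Q^nu-ng$ converges in $C$ for every $u\in C$.*

(II) *For $|\lambda|=1$, $\lambda\ne1$, every solution $h\in C$, $\phi\in C+iC$ of (1.4) has $\phi=0$ on $R^*$.*

(III) *The price of equilibrium is zero in every class.*

*If $\Omega$ is compact and the diameter is finite, they are also equivalent to:*

(IV) *For every such $\lambda$ and every continuous $\phi\not\equiv0$ on $R^*$, some stationary $m$ has $m(|P\phi-\lambda\phi|)>\ell(m)$.*

PROOF. It suffices to impose (3.3) for $t=1$. Maximizing over $z$ turns that inequality into (1.4), with $\lambda=e^{i\omega}$. Thus theorem 4.1 gives (I)$\Leftrightarrow$(II). Theorems 5.2 and 3.2 (d) give (I)$\Leftrightarrow$(III). Integrating (1.4) gives (IV)$\Rightarrow$(II).

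Suppose (I) holds and (IV) fails for some $\lambda,\phi$. The function $r=q-g+|P\phi-\lambda\phi|$ then satisfies $m(r)\le0$ for all stationary $m$. Put

$$U_0=0,\qquad U_{k+1}=\max\{0,\ \max_a(r+PU_k)\}.$$

These continuous functions increase with $k$. The value $U_k(y)$ is the best expected sum of $r$ from $y$ when one must stop within $k$ steps.

If $U_k(y)>0$, use an optimal rule and then return to $y$. The normalized occupation measure of this cycle is stationary, so $U_k(y)\le D\max|r|$. Hence $U=\lim U_k$ is bounded, and $\epsilon_k=\mu^*(U-U_k)\to0$.

Fix $k$ and let $u^z=U_k+\operatorname{Re}(z\phi)$. By induction, $S_nu^z\le U_{k+n}+\operatorname{Re}(z\lambda^n\phi)$. Therefore

$$d_n^z=U+\operatorname{Re}(z\lambda^n\phi)-S_nu^z\ge0,$$

while (2.1) gives $\mu^*(d_n^z+d_n^{-z})\le2\epsilon_k$. It follows that

$$\tfrac12\big[S_nu^1-S_nu^{-1}+i(S_nu^{-i}-S_nu^i)\big]$$

is within $2\epsilon_k$ of $\lambda^n\phi$ in $L^1(\mu^*)$. By (I) this sequence converges, so $|\lambda-1|\,\mu^*(|\phi|)\le4\epsilon_k$. Letting $k\to\infty$ gives a contradiction. ∎

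REMARK 2. The finite multichain model reduces to one with conserved gain by [22, (2.11)–(2.12)]. For the reduced model, (II) is the condition of [22].

Indeed, the right side of (1.4) vanishes at each pair $(x,a)$ charged by a stationary measure of zero loss. So $\phi$ is an eigenvector, on $R^*$, of the policy randomizing over all such actions. Conversely, strict complementarity in linear programming gives an $h$ for which the right side is zero at these pairs and positive at all others. On a subchain of period $d$, take $\lambda^d=1$ and let $\phi=\epsilon\lambda^j$ on the $j$th cyclic subset, with $\phi=0$ elsewhere. This solves (1.4) for small $\epsilon$.

REMARK 3. Consider two problems with the same transition law, both satisfying (E), whose regrets are each bounded by a multiple of the other. They have the same $R^*$. With $h=v+f$, (1.4) reads $|P\phi-\lambda\phi|\le b+f-Pf$, so rescaling $(f,\phi)$ carries solutions from one problem to the other. Thus (I) holds for both or for neither.

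EXAMPLE 1. There are two states. Action $a\in[0,1]$ keeps the state with probability $a$, switches it otherwise, and earns $-a^p$, where $p>0$. The only maximal gain policy uses $a=0$ and has period 2.

At $a=0$, a nontrivial solution of (1.4) must have $h$ constant, $\lambda=-1$ and $\phi=(\epsilon,-\epsilon)$. The inequality then becomes $2a|\epsilon|\le a^p$. Hence (I) holds if and only if $p>1$.

EXAMPLE 2. On $\mathbb R/2\pi\mathbb Z$, action $a\in[-\pi,\pi]$ moves $x$ to $x+\omega+a$ and earns $-|a|^p$, where $p>0$ and $\omega/2\pi$ is irrational. Here $g=0$, translation invariance gives (E), and the only maximal gain law is uniform.

If $p\le1$, then $h=0$ and $\phi=e^{ix}/\pi$ solve (1.4) with $\lambda=e^{i\omega}$. By theorem 4.1 (b), there is no $J$ for which $Q^{nJ}u$ converges for all $u$. If $p>1$, a uniformly random displacement spread over $n$ steps costs $O(n^{1-p})$. So (III) holds and value iteration converges.

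**6. Hamilton–Jacobi–Bellman equations.** Consider (1.3) on $\Omega=\mathbb R^N/2\pi\mathbb Z^N$. Let $F$ be continuous, nondecreasing in its matrix argument, and jointly convex in its last two arguments. Solutions and supersolutions are understood in the viscosity sense [7].

We call the equation *well posed* if comparison holds for continuous sub- and supersolutions, every continuous initial function $u$ has a solution $Q_tu$, and $Q_tu$ is convex in $u$. This includes controlled diffusions with a compact control set and Lipschitz data, however degenerate [13]. It also includes first-order equations with $F(x,p)\to\infty$ uniformly as $|p|\to\infty$ [24]. We take $g$ constant, so (A1)–(A4) hold.

THEOREM 6.1. *For a well-posed equation satisfying* (E), *the following are equivalent.*

(I) *$Q_tu-tg$ converges uniformly for every continuous $u$.*

(II) *Whenever $Q_tu-tg$ is periodic in $t$, it is independent of $t$.*

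(III) *Every continuous supersolution of the form*

$$Z(x,t)=tg+h(x)+\operatorname{Re}(e^{i\omega t}\phi(x)),\qquad\omega\ne0, \tag{6.1}$$

*has $\phi=0$ on $R^*$.*

PROOF. By theorem 4.1, it suffices to show that (6.1) is a supersolution exactly when $(h,\phi)$ is a clock. The clock condition says that $Q_sZ(\cdot,t)\le Z(\cdot,t+s)$. For a supersolution this follows from comparison.

Conversely, let a smooth $\zeta\le Z$ touch $Z$ at $(x,t)$. The clock condition gives

$$\zeta(x,t)\ge Q_s[\zeta(\cdot,t-s)](x)=\zeta(x,t)+s\big(F(x,D\zeta,D^2\zeta)-\partial_t\zeta\big)+o(s).$$

The equality is the usual expansion for smooth data, which follows from comparison. Hence $\partial_t\zeta\ge F(x,D\zeta,D^2\zeta)$. ∎

Both parts of theorem 4.2 apply to these equations. If smooth initial data give Lipschitz bounds uniform in time, each class has at most $N$ independent frequencies. For controlled diffusions with bounded coefficients, a fourth moment estimate gives (4.2) with $\epsilon_r(s)=O(s^2)$. Oscillation then requires a class admitting a homotopically nontrivial map to the circle.

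We finish with two cases in which the criterion leads to conditions on $F$ itself.

THEOREM 6.2. (a) *Let the equation be well posed with $F$ independent of $x$, and put $g=F(0,0)$. Then* (E) *holds. Convergence fails for some initial function if and only if there are $k\in\mathbb Z^N$ and $\omega\ne0$ such that*

$$F(sk,\ r\,k\otimes k)=g+\omega s\quad\text{for all }(s,r)\text{ near }(0,0). \tag{6.2}$$

(b) *Let $F=F(x,p)$ be continuous, convex and coercive in $p$, and let $g$ be its ergodic constant. Suppose each class contains a point $x_0$ at which the graph of $F(x_0,\cdot)$ contains no segment with one endpoint strictly below height $g$ and the other strictly above. Then $Q_tu-tg$ converges uniformly for every continuous $u$.*

PROOF. (a) The maps $S_t$ fix 0 and commute with translations, which gives (E). Applying Jensen's inequality to the average of the translates of $u$ shows that the uniform law satisfies (2.1). Thus $R^*=\Omega$.

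Let $(h,\phi)$ be a nontrivial clock, and let $c\ne0$ be the $k$th Fourier coefficient of $\phi$. For every $y$, the pair $(h(\cdot+y),e^{-ik\cdot y}\phi(\cdot+y))$ is a clock. Averaging over $y$ gives the smooth clock $(\text{constant},\ ce^{ik\cdot x})$.

Its supersolution inequality says that the convex function $F(sk,r\,k\otimes k)-g-\omega s$ is nonpositive on the circle $s^2+r^2=|c|^2$. This function vanishes at the center, and hence on the whole disk. Conversely, (6.2) makes $(0,\epsilon e^{ik\cdot x})$ a clock for small $\epsilon$.

(b) We use the following standard facts for coercive convex $F$ [24]. The equation $F(x,Dv)=g$ has a solution, and smooth data give Lipschitz bounds uniform in time, so (E) holds. Supersolutions that are Lipschitz in $t$ are Lipschitz in $x$. A Lipschitz function is a supersolution exactly when the inequality holds almost everywhere.

Suppose some $\Lambda^\alpha$ contains $\omega\ne0$, and let $x_0\in R^{*\alpha}$ be as in the statement. By theorem 3.3 there is a clock with $\phi(x_0)\ne0$. The facts above show that $h$ and $\phi$ are Lipschitz. Choose $|z|=1$ so that $\rho=\operatorname{Re}(i\omega z\phi)$ is positive at $x_0$, and put $p_\pm=Dh\pm\operatorname{Re}(zD\phi)$. Almost everywhere,

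$$F(x,p_\pm(x))\le g\pm\rho(x),\quad\text{and hence}\quad F(x,Dh(x))\le g. \tag{6.3}$$

Suppose $F(x_j,Dh(x_j))\to g$ along points $x_j\to x_0$ at which (6.3) holds. A subsequence of $p_\pm(x_j)$ has limits $\bar p_\pm$, with

$$F(x_0,\bar p_\pm)\le g\pm\rho(x_0),\qquad F\big(x_0,\tfrac12(\bar p_++\bar p_-)\big)=g.$$

By convexity, both inequalities are equalities and $F(x_0,\cdot)$ is affine between $\bar p_-$ and $\bar p_+$. This is excluded by hypothesis. So $F(x,Dh)\le g-2\delta$ almost everywhere in a neighborhood of $x_0$, for some $\delta>0$.

Take a smooth $\eta$ supported in that neighborhood, with $0\le\eta\le1$ and $\eta(x_0)=1$. For small $t$, the function $tg+h-t\delta\eta$ is a supersolution. Hence $S_th(x_0)\le h(x_0)-t\delta$, contrary to (2.3). All the $\Lambda^\alpha$ are therefore trivial. ∎

REMARK 4. The hypothesis of (b) holds at $x_0$ if $F(x_0,\cdot)$ is strictly convex, and also if $\min_pF(x_0,p)=g$. Thus (b) contains the convergence theorems of [11] and [9] on the torus, and it needs their strict convexity at only one point of each class.

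REMARK 5. Take $F(p)=\sigma\cdot p$, where $\sigma$ has rationally independent components. There is a single class, and by (6.2) its frequencies are the numbers $\sigma\cdot k$, $k\in\mathbb Z^N$. The bound $N$ in theorem 4.2 (a) is therefore attained.
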